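# Stable Nyström Mean Embeddings Cost the Square of the Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel mean embedding can be approximated to accuracy $\sqrt\lambda$ with a number of landmarks proportional to the effective dimension $\mathcal N(\lambda)$ of the distribution. We ask how many are needed if compression must also be stable, meaning that it increases the maximum mean discrepancy between two distributions by at most a constant factor. The answer is essentially $\min\{\mathcal N(\lambda)^2,1/\lambda\}$. For every kernel and every pool of $N$ candidate landmarks, we construct a randomized map with Lipschitz constant close to one. On each input it is nearly as accurate as the best $D$-point probability measure, and it uses $O(D^2\log N)$ landmarks on average. We then show that the exponent two cannot be lowered, even with signed weights and with stability required only pair by pair, with constant probability.

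## 1. Introduction

Kernel mean embeddings turn probability distributions into vectors of a Hilbert space, where they are compared through the maximum mean discrepancy (MMD). Chatalic et al. (2022) proposed to compress an embedding by projecting it on the span of a few landmarks drawn from its own dataset. Because each distribution has its own landmarks, their number depends on that distribution's effective dimension, and not on the complexity of the whole input space.

In their Section 2.1, these authors also state a second goal: with high probability, the distance between two compressed embeddings should be at most a constant times the original distance. Their Theorem 5.1 gives an additive bound, which does not settle this goal for distributions that are closer than the compression error. Such pairs are common, for instance among successive versions of a dataset.

In this paper, we determine what this goal costs. Adaptivity to the distribution and stability can be had together, but in the worst case the number of landmarks is squared. In particular, there are families of datasets, each compressible to accuracy $n^{-1/2}$ with $O(\sqrt n)$ landmarks, on which every stable method needs almost $n$.

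Section 2 states the problem and discusses earlier work. Section 3 defines a stable estimator, and Section 4 gives the upper and lower bounds. We return to the MMD in Section 5 and list open questions in Section 6.

## 2. Stable compression of mean embeddings

Let $\mathcal X$ be a set of $N$ points, called the pool, and let $\phi:\mathcal X\to\mathcal H$ be a feature map into a Hilbert space. For $\alpha\in\mathbb R^{\mathcal X}$, write $\Phi\alpha=\sum_x\alpha_x\phi(x)$. A distribution $\rho$ on $\mathcal X$ has embedding $\mu(\rho)=\Phi\rho$, and
$$\mathrm{MMD}(\rho,\rho')=\|\mu(\rho)-\mu(\rho')\|.$$

**Compression schemes** A scheme maps a distribution $\rho$ and a random seed to weights $\alpha(\rho)\in\mathbb R^{\mathcal X}$. Its output is $F(\rho)=\Phi\alpha(\rho)$, and its number of landmarks is $m(\rho)=|\operatorname{supp}\alpha(\rho)|$. All inputs share the same seed. The input may be an empirical distribution, and computation is unrestricted.

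**Why a common pool is needed** Stability is impossible when each dataset supplies its own landmarks, however the landmarks and weights are chosen.

**Proposition 2.1.** *Consider the kernel $e^{-(x-y)^2/2}$ on $\mathbb R$, and let $n\ge2m$ and $L>0$. There are two datasets of size $n$, with empirical distributions $\rho_1,\rho_2$, with the following property. If $\nu_k$ is a linear combination of the features of $m$ points of the $k$-th dataset and $\|\nu_1-\mu(\rho_1)\|\le1/4$, then $\|\nu_1-\nu_2\|>L\,\mathrm{MMD}(\rho_1,\rho_2)$.*

### 2.1. Problem

We say that $F$ is an *$(m,\epsilon,L)$-scheme* for a class $\mathcal P$ if, for all $\rho,\rho'\in\mathcal P$,
$$\Pr\big[\,m(\rho)\le m\ \text{ and }\ \|F(\rho)-\mu(\rho)\|\le\epsilon\,\big]\ge3/4,\tag{1}$$
$$\Pr\big[\,\|F(\rho)-F(\rho')\|\le L\,\mathrm{MMD}(\rho,\rho')\,\big]\ge3/4.\tag{2}$$
We look for the smallest possible $m$ when $\mathcal P$ is defined by a bound on the effective dimension. Condition (2) is deliberately weak, which strengthens the lower bound. Our estimator satisfies its inequality for all pairs and all seeds.

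### 2.2. Related work

Without stability, leverage score sampling reaches accuracy of order $\sqrt\lambda$ with $\mathcal N(\lambda)$ landmarks, up to logarithms (Bach 2017; Chatalic et al. 2023). Quadratures with positive weights are studied by Hayakawa et al. (2022) and Neumayer et al. (2026). These results concern one distribution at a time.

Projecting all inputs on the same landmarks never increases the MMD. This is the approach of Kohout (2026), and of Chatalic et al. (2025) for two samples that are available together. The shared landmarks must then represent every input, so their number is not controlled by the effective dimension of a single one.

The closest general theory is that of Cohen et al. (2022). They show that a compact subset of a Hilbert space admits a Lipschitz encoder and decoder with a number of parameters proportional to its metric entropy. Their decoder need not return a sparse combination of features. The quadratic cost found here is therefore due to the landmark representation, which is what allows a compressed embedding to be used through a few kernel evaluations.

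Our upper bound borrows exponential perturbations from Kalai and Vempala (2005) and the counting of active constraints by integration by parts from Meyer and Woodroofe (2000). It also uses the dyadic gluing that is standard in Lipschitz extension (Johnson et al. 1986). Our lower bound uses the $\ell_1$ isometry property of expanders (Berinde et al. 2008). It is related in spirit to the sensitivity lower bounds that Fleming and Yoshida (2024) derive from probabilistically checkable proofs.

## 3. The stable estimator

Fix an integer $1\le D\le N$ and $\theta\in[0,1]$. Let $\mathcal T$ be the family of $D$-element subsets of $\mathcal X$, and let $M_T$ be the convex hull of $\phi(T)$. The error of the best $D$-point probability measure is
$$\sigma_D(\mu)=\min_{T\in\mathcal T}\operatorname{dist}(\mu,M_T).$$
The minimizer can jump as $\mu$ moves, so we blend several good candidates. Random rewards keep the number of blended candidates small.

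Let $b=\log(1+|\mathcal T|)$. The seed consists of independent variables $(\xi_T)_{T\in\mathcal T}$ with density proportional to $e^{-u}$ on $[0,b]$. For $\tau\ge0$, minimize
$$J=\frac12\Big\|\sum_Tw_Ty_T-\mu\Big\|^2+\frac\theta2\sum_Tw_T\|y_T-\mu\|^2-\tau\sum_Tw_T\xi_T\tag{3}$$
over probability vectors $w$ and points $y_T\in M_T$. Let $G_\tau(\mu)=\sum_Tw_Ty_T$ at a minimizer. We show below that this vector is unique.

It remains to match the size of the rewards to the attainable error. Suppose $\theta>0$ and put $\tau(r)=\theta^2r^2/b$. For $r\in2^{\mathbb Z}$ and $u\in[r,2r]$, define
$$H(\mu,u)=\Big(2-\frac ur\Big)G_{\tau(r)}(\mu)+\Big(\frac ur-1\Big)G_{\tau(2r)}(\mu),$$
and set $H(\mu,0)=G_0(\mu)$. The estimator is
$$F(\rho)=H\big(\mu,\sigma_D(\mu)\big),\qquad\mu=\mu(\rho).\tag{4}$$
It is the embedding of a probability measure on the pool.

**Complexity** Two outputs with $m$ landmarks are compared with $O(m^2)$ kernel evaluations. Problem (3) has a convex formulation, but with $\binom ND$ blocks. Our results concern the size of the representation, and we do not claim an efficient way to compute it.

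## 4. Theoretical analysis

### 4.1. Setting and notations

**Assumption 4.1.** *The feature map satisfies $\|\phi(x)\|\le1$ for all $x\in\mathcal X$.*

The covariance operator and the effective dimension of $\rho$ are
$$C_\rho=\sum_x\rho_x\,\phi(x)\otimes\phi(x),\qquad\mathcal N_\rho(\lambda)=\operatorname{tr}\big(C_\rho(C_\rho+\lambda I)^{-1}\big).$$
We write $\mathcal P(D,\lambda)=\{\rho:\mathcal N_\rho(\lambda)\le D\}$, and $C$ denotes a universal constant.

The benchmark without stability is the following bound. It is of the same kind as the quadrature results cited above, and we prove it for completeness.

**Lemma 4.1.** *For every $\rho$ and $\lambda>0$, some probability measure with at most $8\mathcal N_\rho(\lambda)+5$ atoms is within MMD $\sqrt\lambda$ of $\rho$.*

### 4.2. Error decomposition

The error of $G_\tau$ splits into an approximation term and a perturbation term.

**Lemma 4.2.** *For every seed and every $\tau\ge0$, the map $G_\tau$ is well defined and $(1+\theta)$-Lipschitz on $\mathcal H$. Moreover,*
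$$\|G_0(\mu)-\mu\|\le\sigma_D(\mu),\qquad\|G_\tau(\mu)-G_0(\mu)\|\le\sqrt{\tau b}.$$

*Proof of Lemma 4.2:* We may allow several points for each $T$ in (3), since replacing them by their barycenter does not increase $J$. The variable is then a finitely supported probability measure $\pi$ on pairs $(T,y)$ with $y\in M_T$. With $\nu=\int y\,d\pi$, the objective equals
$$\frac12\|\nu-(1+\theta)\mu\|^2+\int\Big(\frac\theta2\|y\|^2-\tau\xi_T\Big)d\pi$$
up to a term depending only on $\mu$.

Let $\Omega_\tau(\nu)$ be the minimum of the integral for a given $\nu$. This function is convex, lower semicontinuous and independent of $\mu$. Hence $G_\tau(\mu)$ is the proximal map of $\Omega_\tau$ evaluated at $(1+\theta)\mu$. Proximal maps are single-valued and nonexpansive, which proves the first claim.

When $\tau=0$, Jensen's inequality gives $J\ge\frac{1+\theta}2\|\nu-\mu\|^2$, while the best single pair has $J=\frac{1+\theta}2\sigma_D(\mu)^2$. This proves the first inequality.

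Both objectives are $1$-strongly convex in $\nu$. Comparing each at the two minimizers $\nu_0,\nu_\tau$ and adding gives
$$\|\nu_\tau-\nu_0\|^2\le(\Omega_0-\Omega_\tau)(\nu_\tau)-(\Omega_0-\Omega_\tau)(\nu_0).$$
The right side is at most $\tau b$, because $0\le\Omega_0-\Omega_\tau\le\tau b$. □

### 4.3. Main results

**Theorem 4.1 (Upper bound).** *Let $\theta\in(0,1]$. For every seed and all $\rho,\rho'$, the estimator (4) satisfies*
$$\|F(\rho)-F(\rho')\|\le(1+4\theta)\,\mathrm{MMD}(\rho,\rho'),\qquad\|F(\rho)-\mu(\rho)\|\le(1+\theta)\,\sigma_D(\mu(\rho)).$$
*For every $\rho$,*
$$\mathbb E\,m(\rho)\le C\theta^{-4}D^2\log(eN/D).$$

The proof applies to any input $\mu\in\mathcal H$. On an infinite input space, one may therefore use an $\eta$-net of the feature vectors as the pool, which adds at most $\eta$ to $\sigma_D$. For Hölder feature maps on a bounded subset of $\mathbb R^d$, this gives $\log N=O(d\log(1/\eta))$.

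**Corollary 4.1.** *Let Assumption 4.1 hold, and let $D\ge1$ and $\lambda\in(0,1]$. There is an $(m,\sqrt\lambda,2)$-scheme for $\mathcal P(D,\lambda)$ with*
$$m\le C\min\{D^2,1/\lambda\}\log(2N).$$

Lemma 4.1 needs only $8D+5$ landmarks for the same class. The next theorem shows that the gap is real.

**Theorem 4.2 (Lower bound).** *For every $\varepsilon\in(0,1)$ there are constants $c_\varepsilon,C_\varepsilon>0$ with the following property. Let $M=\min\{D^2,1/\lambda\}\ge C_\varepsilon$. There is a feature map satisfying Assumption 4.1, on a pool of at most $M^{C_\varepsilon}$ points, such that every $(m,\sqrt\lambda,L)$-scheme for $\mathcal P(D,\lambda)$ with $L\ge1$ has*
$$m\ge c_\varepsilon L^{-2}M^{1-\varepsilon}.$$

The pool has polynomial size, so the two bounds agree up to an arbitrarily small power of $M$. In particular, $D^2\log N$ cannot be replaced by $D^{2-\varepsilon}$ times any power of $\log N$ in Theorem 4.1. Taking $\lambda=1/n$ and $D=\sqrt n$ gives the example announced in the introduction.

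The hard distributions record the execution of a hashing network on a bit string. Within the mean embedding, the features of sent and received messages cancel, and little remains except the bit string itself. Flipping one bit thus barely moves the embedding. A sparse approximation that follows the flip, however, must either spoil these cancellations or move a large amount of weight.

The construction also applies under the polynomial decay assumption of Chatalic et al. (2022).

**Corollary 4.2.** *Let $\gamma\in(0,1)$, $\varepsilon>0$ and $L\ge1$. For all large $n$, there is a feature map satisfying Assumption 4.1, on a pool of size polynomial in $n$, such that every $(m,n^{-1/2},L)$-scheme for the class $\{\rho:\mathcal N_\rho(u)\le3u^{-\gamma}\text{ for all }u>0\}$ has*
$$m\ge n^{\frac{\gamma}{1-\gamma+\gamma^2}-\varepsilon}.$$

This exponent always exceeds the exponent $\gamma$ given by Lemma 4.1. For $\gamma>1/2$ it also exceeds $1/(2-\gamma)$, the exponent in Corollary 4.1 of Chatalic et al. (2022). In that range, no choice of landmarks and weights can combine their subsample size with stability for all kernels.

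## 5. Application: stable estimation of the maximum mean discrepancy

Let $\hat\rho_1,\hat\rho_2$ be the empirical distributions of $n$ i.i.d. samples from $\rho_1$ and from $\rho_2$. Take $\theta=1/4$ in (4) and set $\widehat{\mathrm{MMD}}=\|F(\hat\rho_1)-F(\hat\rho_2)\|$. The two samples are compressed separately.

**Theorem 5.1.** *Let Assumption 4.1 hold and let $D\ge8\max_k\mathcal N_{\rho_k}(1/n)+5$. Then*
$$\widehat{\mathrm{MMD}}\le2\,\mathrm{MMD}(\hat\rho_1,\hat\rho_2),\qquad\mathbb E\big|\widehat{\mathrm{MMD}}-\mathrm{MMD}(\rho_1,\rho_2)\big|\le\frac7{\sqrt n}.$$
*Replacing one observation changes $\widehat{\mathrm{MMD}}$ by at most $4/n$.*

*Proof of Theorem 5.1:* The first and last claims follow from the Lipschitz bound, since one replacement moves an empirical embedding by at most $2/n$. Theorem 4.1 and Lemma 4.1 also give
$$\|F(\hat\rho_k)-\mu(\rho_k)\|\le2\,\mathrm{MMD}(\hat\rho_k,\rho_k)+\tfrac54n^{-1/2}.$$
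We conclude with $\mathbb E\,\mathrm{MMD}(\hat\rho_k,\rho_k)\le n^{-1/2}$ and the triangle inequality. □

## 6. Conclusion

Requiring stability in the MMD raises the worst-case number of landmarks from $\mathcal N(\lambda)$ to essentially $\min\{\mathcal N(\lambda)^2,1/\lambda\}$. Three questions remain open:

- Under polynomial decay at all scales, we only place the optimal exponent between $\gamma/(1-\gamma+\gamma^2)$ and $\min\{2\gamma,1\}$.
- Our hard kernel is built for the purpose, and we do not know whether the square occurs for radial kernels in high dimension.
- We do not know which adaptive guarantees can be obtained in polynomial time.

## Structure of the Appendix

Appendix A proves the two preliminary statements. Appendix B proves the upper bounds and Appendix C the lower bounds.

## A. Preliminary results

*Proof of Proposition 2.1:* Let $T_n$ be the Chebyshev polynomial of degree $n$. The roots of $T_n-\frac12$ and of $T_n+\frac12$ form two disjoint sets of $n$ real numbers. By Newton's identities, their power sums of every order below $n$ agree. Multiply both sets by a small $h>0$ to obtain the datasets. Taylor expansion of the smooth feature map $\phi(x)=e^{-x^2/2}(x^i/\sqrt{i!})_{i\ge0}$ gives $\mathrm{MMD}(\rho_1,\rho_2)=O(h^n)$.

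For small $h$ we have $\|\mu(\rho_1)\|\ge3/4$, so $\|\nu_1\|\ge1/2$. Thus $\nu_1-\nu_2$ combines at most $2m$ distinct features, with weights of $\ell_1$ norm at least $1/2$. Consider its first $2m$ coordinates. Inverting a Vandermonde matrix gives $\|\nu_1-\nu_2\|\ge ch^{2m-1}$, where $c>0$ depends only on $n$ and $m$. Since $n\ge2m$, the claim follows for small $h$. □

*Proof of Lemma 4.1:* We use a rounding argument in the style of Beck and Fiala (1981). Write $\mathcal N=\mathcal N_\rho(\lambda)$ and $\mu=\mu(\rho)$. Let $P$ project on the eigenvectors of $C_\rho$ with eigenvalue above $\lambda$. Its rank $d$ is at most $2\mathcal N$, and $\operatorname{tr}(P^\perp C_\rho)\le2\lambda\mathcal N$.

Put $k=\lfloor4\mathcal N\rfloor+1$. By Jensen's inequality, we can choose numbers $a_x>\|P^\perp\phi(x)\|$ whose mean $a=\sum_x\rho_xa_x$ satisfies $a^2\le k\lambda/2$. For a probability vector $\alpha$, set $u_x=ka_x\alpha_x/a$. Subject to $P\Phi\alpha=P\mu$ and $\sum_xu_x=k$, minimize the continuous function
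$$\frac{k^2}{a^2}\|\Phi\alpha-\mu\|^2+2\sum_x\{u_x\}(1-\{u_x\}),$$
where braces denote fractional parts. Its value at $\alpha=\rho$ is at most $2k$. A minimizer therefore satisfies $\|\Phi\alpha-\mu\|^2\le2a^2/k\le\lambda$.

Let $I$ be the set of non-integer coordinates of $u$ at a minimizer. Let $\Gamma$ be the Gram matrix of the vectors $P^\perp\phi(x)/a_x$, $x\in I$. There are $d+2$ equality constraints, so second-order optimality makes $\Gamma-2\,\mathrm{Id}$ nonnegative on a subspace of $\mathbb R^I$ of codimension at most $d+2$. Hence
$$2(|I|-d-2)\le\operatorname{tr}\Gamma\le|I|,$$
that is, $|I|\le2d+4$. At most $k$ coordinates are positive integers. The support thus has size at most $k+2d+4\le8\mathcal N+5$. □

## B. Proof of the upper bounds

### B.1. Number of active blocks

Call $T$ *active* if $w_T>0$ at the chosen minimizer of (3).

**Lemma B.1.** *Fix $\mu$ and $\tau>0$. Suppose that, for every seed, each active $T$ satisfies $\|y_T-G_\tau(\mu)\|\le R$, where $R>0$. Then the number $k$ of active blocks satisfies $\mathbb Ek\le2+2R^2/\tau$.*

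*Proof of Lemma B.1:* The function $V(\xi)=-\min J$ is convex, and $\tau w$ is a subgradient for every minimizer. For almost every $\xi$, it has a second-order expansion in each coordinate, and $\partial_TV=\tau w_T$.

Fix such a seed, an optimal measure $\pi$ with barycenter $\nu$, and an active $T$. The measure $\pi_s=(1-s)\pi+s\delta_{(T,y_T)}$ is feasible for small $s$ of either sign. The linear term of $J(\pi_s)$ therefore vanishes, and
$$J(\pi_s)=J(\pi)+\tfrac12s^2\|y_T-\nu\|^2.$$
Raise $\xi_T$ by a small $h>0$ and use $\pi_s$ as a competitor. This gives
$$V(\xi+h\mathbf e_T)\ge V(\xi)+\tau hw_T+\tau hs(1-w_T)-\tfrac12s^2R^2.$$
The choice $s=\tau h(1-w_T)/R^2$ shows that $\partial_T^2V\ge\tau^2(1-w_T)^2/R^2$. Since $(1-w_T)^2\ge1-2w_T$, and the other second derivatives are nonnegative,
$$\sum_T\partial_T^2V\ge\tau^2(k-2)/R^2.\tag{5}$$

For a nondecreasing function $g:[0,b]\to[0,1]$, integration by parts gives
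$$\int_0^bg'(u)e^{-u}du\le\int_0^be^{-u}dg(u)\le e^{-b}+\int_0^bg(u)e^{-u}du.$$
After normalization, this reads $\mathbb Eg'(\xi_T)\le\mathbb Eg(\xi_T)+1/|\mathcal T|$. Apply it to $g=\partial_TV/\tau$ with the other rewards fixed, and sum over $T$. We obtain $\sum_T\mathbb E\,\partial_T^2V\le2\tau$, which together with (5) proves the lemma. □

**Lemma B.2.** *If $\theta>0$, every active $T$ satisfies $\|y_T-G_\tau(\mu)\|\le5\big(\sigma_D(\mu)+\sqrt{\tau b}\big)/\theta$.*

*Proof of Lemma B.2:* Write $\sigma=\sigma_D(\mu)$, $s=\sigma+\sqrt{\tau b}$ and $\nu=G_\tau(\mu)$. Lemma 4.2 gives $\|\nu-\mu\|\le s$. By first-order optimality in $\pi$, each active pair minimizes
$$(T,y)\mapsto\langle\nu-\mu,y-\mu\rangle+\tfrac\theta2\|y-\mu\|^2-\tau\xi_T.$$
Compare it with a pair at distance $\sigma$ from $\mu$. For $x=\|y_T-\mu\|$, we get
$$\tfrac\theta2x^2-sx\le s\sigma+\tfrac\theta2\sigma^2+\tau b\le2s^2.$$
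Hence $x\le(1+\sqrt5)s/\theta$, and $\|y_T-\nu\|\le x+s\le5s/\theta$. □

### B.2. Proof of Theorem 4.1 and Corollary 4.1

*Proof of Theorem 4.1:* By Lemma 4.2, $H(\cdot,u)$ is $(1+\theta)$-Lipschitz and $\|G_{\tau(r)}(\mu)-G_0(\mu)\|\le\theta r$. The second fact implies that $\|H(\mu,u)-G_0(\mu)\|\le\theta u$, and that $H(\mu,\cdot)$ is $3\theta$-Lipschitz on $[0,\infty)$. Since $\sigma_D$ is $1$-Lipschitz and $\|G_0(\mu)-\mu\|\le\sigma_D(\mu)$, the first two claims follow.

If $\sigma_D(\mu)=0$, the output is $\mu$ and $D$ landmarks suffice. Otherwise it combines two vectors $G_{\tau(r)}(\mu)$ whose scales satisfy $\sigma_D(\mu)\le2r$ and do not depend on the seed. For each of them, Lemma B.2 allows $R=15r/\theta$. Lemma B.1 then bounds the expected number of active blocks by $2+450b/\theta^4$. Each block uses $D$ landmarks, and $b\le2D\log(eN/D)$. □

*Proof of Corollary 4.1:* On $\mathcal P(D,\lambda)$ we have $\mathcal N_\rho(\lambda/2)\le2D$. Apply Theorem 4.1 with $\theta=1/4$ and block size $\min\{N,\lceil16D+5\rceil\}$. By Lemma 4.1, the error is at most $\frac54\sqrt{\lambda/2}\le\sqrt\lambda$. The expected number of landmarks is at most $CD^2\log(2N)$.

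Alternatively, use $G_\tau$ with block size one, $\theta=0$ and $\tau=\lambda/b$. In this case $G_0(\mu(\rho))=\mu(\rho)$, so Lemma 4.2 gives a nonexpansive map with error at most $\sqrt\lambda$. Lemma B.1 with $R=2$ bounds its expected number of landmarks by $2+8\log(N+1)/\lambda$.

Take the better of the two schemes and apply Markov's inequality. □

## C. Proof of the lower bounds

### C.1. A hashing lemma

For a map $h$ and a real vector $f$ indexed by its domain, write $(h_\#f)(y)=\sum_{s:h(s)=y}f(s)$. The next lemma combines the usual random construction of expanders with the argument of Berinde et al. (2008).

**Lemma C.1.** *Let $q,m_0\ge1$ be integers, and put $Q=8q$ and $p=2^{10}m_0^2$. There are maps $h_1,\dots,h_Q:[p]^q\to[p]$ such that every $f$ with at most $m_0$ nonzero entries satisfies*
$$\|f\|_1\le\frac2Q\sum_{a=1}^Q\|(h_a)_\#f\|_1.$$

*Proof of Lemma C.1:* Choose all values independently and uniformly. For an ordered set of $k\le m_0$ arguments, call $(s,a)$ a collision if $h_a(s)=h_a(s')$ for an earlier $s'$. The number of collisions does not depend on the order. It exceeds $Qk/4=2qk$ with probability at most $2^{8qk}(m_0/p)^{2qk}$. There are at most $p^{qk}$ sets of size $k$, and
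$$\sum_{k\ge1}(2^8m_0^2/p)^{qk}<1.$$
We can therefore fix maps for which every set of $k\le m_0$ arguments has at most $Qk/4$ collisions.

Order the support of $f$ by decreasing $|f(s)|$. The collision bound holds for every prefix, so summation by parts gives $\sum_{\text{collisions }(s,a)}|f(s)|\le\frac Q4\|f\|_1$. The triangle inequality in each hash bucket now yields
$$\sum_a\|(h_a)_\#f\|_1\ge Q\|f\|_1-2\cdot\tfrac Q4\|f\|_1.\qquad\square$$

### C.2. The hard instance

Fix integers $q\ge2$ and $j,r\ge1$, and let $t=q^j$. Take $Q$, $p$ and the maps $h_a$ from Lemma C.1 with $m_0=2tr$.

**The network** There are $j+1$ disjoint layers of nodes,
$$V_i=[Q]^i\times[q]^{j-i},\qquad0\le i\le j.$$
Thus $|V_i|=8^it$, and the total number $W$ of nodes satisfies $|V_j|\le W\le2|V_j|$. An edge $e=(w,w')$ joins $w\in V_{i-1}$ to $w'\in V_i$ when they agree outside coordinate $i$. For such an edge, put $a(e)=w'_i\in[Q]$ and $b(e)=w_i\in[q]$.

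Each node has a state $s\in[p]^q$. Along $e$, a tail in state $s$ *sends* $h_{a(e)}(s)$, and a head in state $s'$ *receives* $s'_{b(e)}$.

Fix two distinct states $s^0,s^1$. Given $z\in\{0,1\}^{V_0}$, put each $v\in V_0$ in state $s^{z_v}$. Every other node has exactly one incoming edge for each value of $b(e)$. There is therefore a unique assignment of states $s_w(z)$ in which every edge receives what was sent.

**The feature map** The pool consists of all triples $x=(w,s,c)$, where $w$ is a node, $s$ is a state and $c\in[r]$. For $\beta\in\mathbb R^{\mathcal X}$, write $\bar\beta_w(s)=\sum_c\beta_{(w,s,c)}$. Define linear maps $B$ and $A$ by
$$(B\beta)_e=(h_{a(e)})_\#\bar\beta_w-(\mathrm{pr}_{b(e)})_\#\bar\beta_{w'}\in\mathbb R^p,\qquad(A\beta)_v=\bar\beta_v(s^1),$$
for edges $e=(w,w')$ and nodes $v\in V_0$. Here $\mathrm{pr}_b$ is the $b$-th coordinate map. Set
$$\Psi\beta=\big(B\beta,\ r^{-1/2}A\beta,\ W^{-1/2}\beta\big),\qquad\phi(x)=\frac{\Psi\mathbf e_x}{\sqrt{11q}},$$
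with the Euclidean norm. Each column of $B$ has at most $9q$ nonzero entries, all equal to $\pm1$, so Assumption 4.1 holds.

**The distributions** Let $\rho_z$ be uniform on the $Wr$ points $(w,s_w(z),c)$. Then $B\rho_z=0$ and $A(W\rho_z)=z$. The third block of $\Psi(W\rho_z)$ is nonnegative and has squared norm $1/r$. If $z^v$ denotes $z$ with bit $v$ flipped, it follows that
$$\|\Psi(W\rho_z-W\rho_{z^v})\|^2\le3/r.\tag{6}$$

The kernel matrix of the support of $\rho_z$, divided by $Wr$, has the same nonzero eigenvalues as $C_{\rho_z}$. It is the sum of two positive semidefinite matrices. The first comes from the first two blocks of $\Psi$, and has rank at most $W$ and trace at most $1$. The second has rank $Wr$ and trace at most $1/W$. The map $K\mapsto\operatorname{tr}(K(K+uI)^{-1})$ is subadditive, because $(K_1+K_2+uI)^{-1}\preceq(K_i+uI)^{-1}$. Hence, for all $u>0$,
$$\mathcal N_{\rho_z}(u)\le\min\Big\{W,\frac1u\Big\}+\min\Big\{Wr,\frac1{Wu}\Big\}.\tag{7}$$

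### C.3. Generic bound

**Lemma C.2.** *Let $\lambda_0=t/(3520\,qrW^2)$ and $L\ge1$. Every $(m,\sqrt{\lambda_0},L)$-scheme for the family $\{\rho_z\}$ satisfies*
$$L^2m\ge\frac{tr}{2000\cdot4^j}.$$

*Proof of Lemma C.2:* We may assume $m\le tr$. Write $\beta(z)=W\alpha(\rho_z)$, and let $k_w(z)$ be the number of its landmarks at node $w$.

From $v\in V_0$, run a random path $v=w_0,w_1,\dots,w_j$ along uniformly chosen outgoing edges $e_1,\dots,e_j$. Denote expectation over this path by $\mathbb E_v$. The endpoint $w_j$ is uniform on $V_j$ for every $v$. If $v$ is itself uniform, then each $w_i$ is uniform on $V_i$. Define
$$\Lambda_v(z)=\mathbb E_v\sum_{i=0}^jk_{w_i}(z).$$

**Choice of a pair.** Call $(z,v)$ *good* if
$$m(\rho_z)\le m,\qquad|(A\beta(z))_v-z_v|\le\tfrac14,\qquad\Lambda_v(z)\le20m/t.$$
On the event in (1), we have
$$\|A\beta(z)-z\|_2^2\le11qrW^2\lambda_0=\frac t{320},\qquad\frac1t\sum_{v\in V_0}\Lambda_v(z)\le\frac mt.$$
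Each of the last two conditions for goodness then fails for at most a fraction $1/20$ of the nodes $v$.

Draw $z$ and $v$ uniformly, independently of each other and of the seed. The pair $(z,v)$ fails to be good with probability at most $\frac14+\frac1{10}$. The same holds for $(z^v,v)$, which has the same law. The inequality in (2) fails for $\rho_z,\rho_{z^v}$ with probability at most $\frac14$. These probabilities sum to less than one, so we may fix an outcome in which none of the three failures occurs.

Put $\beta=\beta(z)-\beta(z^v)$. It has at most $2m\le m_0$ nonzero entries. Goodness gives the first inequality below, and stability together with (6) gives the other two:
$$\|\bar\beta_v\|_1\ge|(A\beta)_v|\ge\tfrac12,\qquad\|B\beta\|_2\le L\sqrt{3/r},\qquad\|\beta\|_2\le L\sqrt{3W/r}.\tag{8}$$

**Propagation through the network.** Pushforwards do not increase the $\ell_1$ norm. Lemma C.1 therefore gives, for every $w\notin V_j$,
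$$\|\bar\beta_w\|_1\le\frac2Q\sum_{e=(w,w')}\big(\|\bar\beta_{w'}\|_1+\|(B\beta)_e\|_1\big).$$
Iterating from $v$, we obtain
$$\frac12\le2^j\Big(\mathbb E_v\|\bar\beta_{w_j}\|_1+\mathbb E_v\sum_{i=1}^j\|(B\beta)_{e_i}\|_1\Big).\tag{9}$$

Since $w_j$ is uniform on at least $W/2$ nodes, sparsity and (8) give
$$\mathbb E_v\|\bar\beta_{w_j}\|_1\le\frac2W\sqrt{2m}\,\|\beta\|_2\le L\sqrt{\frac{24m}{tr}}.$$
Along a fixed path, the blocks $(B\beta)_{e_i}$ are distinct. Together they contain at most $2\sum_i\big(k_{w_i}(z)+k_{w_i}(z^v)\big)$ nonzero entries. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E_v\sum_{i=1}^j\|(B\beta)_{e_i}\|_1\le\sqrt{2\Lambda_v(z)+2\Lambda_v(z^v)}\;\|B\beta\|_2\le L\sqrt{\frac{240m}{tr}}.$$
Substituting both bounds in (9) gives $\frac12\le21\cdot2^jL\sqrt{m/(tr)}$, which proves the lemma. □

### C.4. Proof of Theorem 4.2 and Corollary 4.2

Multiplying $\phi$ by $\omega\in(0,1]$ preserves Assumption 4.1 and condition (2). It multiplies errors by $\omega$ and replaces $\mathcal N_\rho(u)$ by $\mathcal N_\rho(u/\omega^2)$. Below, $\asymp$ hides constants depending only on $q$ and $\gamma$.

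*Proof of Theorem 4.2:* Choose $q$ with $q\ge(64q)^{1-\varepsilon}$, and take $r=W$. Put $D_0=3521\,qW^2/t$. By (7), $\mathcal N_{\rho_z}(\lambda_0)\le D_0$. Since $W\ge t$, we also have $1/\lambda_0\le D_0^2$.

As a function of $j$, $D_0\asymp(64q)^j$. Let $j$ be the largest integer with $D_0^2\le M$, so that $M\asymp(64q)^{2j}$. Then $D_0\le D$ and $\lambda\le1/M\le\lambda_0$. After rescaling $\phi$ by $\sqrt{\lambda/\lambda_0}$, every $\rho_z$ belongs to $\mathcal P(D,\lambda)$. Lemma C.2 gives
$$L^2m\ge\frac{tW}{2000\cdot4^j}\ge\frac{q^{2j}}{2000}\ge c_\varepsilon M^{1-\varepsilon}.$$
The pool has $Wrp^q\le M^{C_\varepsilon}$ points. □

*Proof of Corollary 4.2:* Take $r=\lceil W^{\gamma/(1-\gamma)}\rceil$, and rescale with $\omega^2=W^{1-1/\gamma}$. Using $\min\{x,y\}\le x^{1-\gamma}y^\gamma$ in (7), we get
$$\mathcal N_{\rho_z}(u)\le\big(1+r^{1-\gamma}W^{-\gamma}\big)u^{-\gamma}\le3u^{-\gamma}.$$
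The accuracy threshold and the bound of Lemma C.2 satisfy
$$\frac1{\omega^2\lambda_0}\asymp8^j\,W^{\frac{1-\gamma+\gamma^2}{\gamma(1-\gamma)}},\qquad\frac{tr}{4^j}\asymp32^{-j}\,W^{\frac1{1-\gamma}}.$$
Choose the largest $j$ for which the first quantity is at most $n$. That quantity is then of order $n$, and Lemma C.2 applies at accuracy $n^{-1/2}$. Since $W\ge q^j$, the factors $8^j$ and $32^j$ are bounded by arbitrarily small powers of $W$ once $q$ is a large enough constant. Eliminating $W$ gives the stated bound. The pool size $Wrp^q$ is polynomial in $n$. □
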